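# Reverse Coverage Cliffs in Certifying Cumulative Tail Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

In a contextual bandit, bounded importance weights suffice to certify both mean loss and tail probabilities from a log. We ask whether the same per-round weights can certify the Value-at-Risk (VaR) of the loss averaged over an episode of $H$ rounds. The answer depends on coverage in the opposite direction: the new policy must cover the logger. We prove a transfer inequality for Markov decision processes that controls tail risk through marginal weights alone, and derive a PAC-Bayes certificate for posterior-averaged VaR. We then determine the best possible certificate on logs with independent rounds. With finitely many policy features, $n$ episodes and smallest weight $\eta\le1/2$, its margin above the mean has order

$$\frac1n+\frac1{\sqrt{\min\{H,\ \sqrt{\eta H}+\log(nH)\}}}.$$

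Lowering $\eta$ by a constant factor can therefore raise the number of episodes needed for margin $\epsilon$ from order $1/\epsilon$ to $\exp(\Omega(\epsilon^{-2}))$. The mean has no such cliff. When the policy is also learned, the optimal certified excess loss has order $H^{-1/5}$ over a wide range of $n$, and attaining it requires randomized actions.

## 1 Introduction

Costs, latencies and health outcomes accumulate, so a tail constraint often concerns a whole session or course of treatment. The rounds of a session may be dependent. Changing the policy can change that dependence even when it leaves the distribution of contexts untouched.

Bourigault [2] certifies posterior-averaged VaR from one-round logs and describes a *coverage cliff*, at which a quantile certificate abruptly becomes uninformative. Bourigault and Bourigault [3] give matching one-round sample requirements in terms of an upper bound on the weights. In one round, however, a quantile constraint is a constraint on the mean of an indicator. This suggests a question. *Can a log cover a policy well enough for every per-round mean and still have a cliff for its quantiles? If so, what determines where the cliff lies?*

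We answer this for cumulative loss. Its mean is determined by per-round marginals, which is why marginal importance weights avoid exponential dependence on the horizon [12, 16]. Its quantiles depend on the joint law of the rounds, and existing model-free confidence bands use products of weights along the episode [5, 8]. We show that marginal weights nevertheless certify the upper tail, provided they are not too *small*.

**Contributions.** (i) We give a PAC-Bayes certificate for the tail of cumulative loss that uses only marginal weights. Its validity needs no model class, mixing assumption or density condition. (ii) We prove matching upper and lower bounds on the certifiable margin, which locate a cliff governed by reverse coverage. (iii) We determine the optimal certified excess loss of a learned posterior. Exact statements and all proofs are in the appendix.

## 2 Tail certification from per-round weights

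The log contains $n$ independent episodes $(X_h,A_h,Y_h)_{h\le H}$ of a Markov decision process, collected under $\pi_0$, with $Y_h\in[0,1]$. For a target policy $\pi_\theta$, let $w_h\le W$ be the known ratio of the laws of $(X_h,A_h)$ under $\pi_\theta$ and $\pi_0$. When the policy does not shift the context marginals, this is the bandit weight $\pi_\theta/\pi_0$.

Let $Q_p(\theta)$ be the $p$-quantile of $\bar Y=H^{-1}\sum_hY_h$ under $\pi_\theta$, and put $\alpha=1-p$. Following [2], we certify $\mathcal R_p(\rho)=\mathbb E_{\theta\sim\rho}Q_p(\theta)$.

For a threshold $y\in[0,1]$ and a penalty $\lambda\ge0$, score each logged episode by

$$\Gamma_{\theta,y,\lambda}=\frac1H\max_{g\in[0,1]^{H+1}}\sum_{h=1}^Hw_h\Big\{g_h(Y_h-y)-\lambda(g_{h+1}-g_h)^2\Big\}.\tag{1}$$

This is a concave quadratic program with value in $[0,W]$. The vector $g$ selects stretches of high loss and pays for each change of selection. Write $\widehat\Gamma$ for the average score over the log.

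**Theorem 1** (Informal; see Appendix C.1). *Fix a prior $\nu$ over $(\theta,y,\lambda)$. With probability at least $1-\delta$, every posterior $\rho$ satisfies*

$$\mathcal R_p(\rho)\le\mathbb E_\rho\Big[y+\frac{2\widehat\Gamma_{\theta,y,\lambda}}\alpha+\frac{4\lambda}H\Big]+\frac1{\sqrt{\alpha H}}+\frac{2W\{\mathrm{KL}(\rho\|\nu)+\log(1/\delta)\}}{\alpha n}.\tag{2}$$

*In a uniformly mixing world, suitable $y$ and $\lambda$ put the expected bracket within $O((V_{\rm rev}/H)^{1/4})$ of the long-run mean loss, where $V_{\rm rev}=H^{-1}\sum_h\mathbb E_{\pi_0}[1/w_h]$.*

The usual second moment of the weights is one plus a $\chi^2$ divergence between the two policies. The quantity $V_{\rm rev}$ exchanges their roles.

## 3 The reverse coverage cliff

In (1), a round of weight zero lets the selector change for free. This reflects a real ambiguity. An action that the target never takes might erase a persistent source of loss, so the log may look independent while the target's losses are strongly dependent.

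Even a fully supported target faces a weaker form of this ambiguity. Imagine that the actions steer a hidden vehicle, and that the world recycles its noise until the vehicle leaves a square. Under the logger the steering averages to zero, so the vehicle travels straight and soon leaves. Under the target it travels in circles and stays. This construction shows that the fourth root in Theorem 1 cannot be improved.

Suppose the true rounds are independent, but a certificate must remain valid for all Markov worlds without context shift. Suppose also that policies use finitely many features and the smallest weight is $\eta\le1/2$. Corollary 2 shows that the smallest certifiable margin above the mean is

$$\Delta\asymp\frac1n+\frac1{\sqrt{\min\{H,\ \sqrt{\eta H}+\log(nH)\}}}.\tag{3}$$

For a desired margin $\epsilon$, the cliff is at $\eta H\asymp\epsilon^{-4}$. Above it, order $1/\epsilon$ episodes are necessary and sufficient. Below it, the log needs $\exp(\Omega(\epsilon^{-2}))$ rounds. By Hoeffding's inequality, the mean can be certified from $O(\epsilon^{-2})$ episodes on either side.

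## 4 A two-action illustration

Let the logger choose uniformly between two actions, and let the target choose the second with probability $\eta/2$. All weights are at most $2$. Table 1 evaluates (3).

*Table 1: Proved orders for $n=H$. In every row, the true quantile is within $O(H^{-1/2})$ of the mean.*

| Smallest weight $\eta$ | Sufficient margin for the mean | Optimal margin for VaR |
|---|---|---|
| $0$ | $H^{-1/2}$ | $(\log H)^{-1/2}$ |
| $H^{-1/2}$ | $H^{-1/2}$ | $H^{-1/8}$ |
| $H^{-1/5}$ | $H^{-1/2}$ | $H^{-1/5}$ |
| $1/2$ | $H^{-1/2}$ | $H^{-1/4}$ |

If the second action is worse, using it adds order $\eta$ to the mean loss. The third row balances this cost against the margin. Theorem 4 shows that no learned posterior does better.

## 5 Limitations and scope

The marginal weights must be known, and the logger and targets must be Markov. The lower bounds concern time-homogeneous policies and are proved at worlds with independent rounds. They use a context coordinate that the policies ignore, and do not apply when the whole state space is known to be small. For general feature spaces, our bounds can differ by a factor of order $\sqrt{\log(nH)}$. We do not optimize the dependence on $p$, $\delta$ or $W$, and we report no experiments.

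## Supplementary material overview

Earlier work is discussed in Section A and notation is fixed in Section B. Section C states the certificates and the optimal margin. Section D treats learning. The proofs are in Section E.

## A Related work

**One-round certification.** The posterior-averaged estimand and the term coverage cliff come from [2]. The follow-up [3] finds the sample requirements of a rare-action model, both for full logs and for logs reduced to weighted CDF indicators. Our lower bounds concern full logs and persist with $W=2$.

**Sequential off-policy risk.** Marginal weighting [12, 16] addresses means. The model-free bands in [5, 8] use trajectory weights, whose second moments grow exponentially in $H$ in our setting. Model-based estimates [8] and fitted distributional evaluation [15] avoid this under tabular or completeness assumptions. These methods estimate the entire return distribution, whereas we seek a one-sided bound.

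**Trajectory bounds from marginals.** Per-step reward volatility bounds return variance [1]. Its analogue here is $\lambda=0$, which leaves a margin of constant order. The closest transfer result we know is due to Jia, Rakhlin and Xie [10]. It moves the second moment of an additive functional between policies at a cost of order $H^3W$. That is useful for nearly vanishing sums, but it is vacuous for the concentration of noisy losses. Our certificate gives a margin that decreases polynomially in $H$.

**Techniques.** The transfer proof adapts forward and backward martingale decompositions [13] and the comparison of Dirichlet forms [6]. The passage through CVaR [14] and the PAC-Bayes step [4] are standard. Hiding structure in a large state space is familiar from offline lower bounds [7]. Exponential lower bounds for means are known under history-dependent logging [9]; our logger is memoryless. Our reuse of noise is inspired by random walk in random scenery, whose sums fluctuate on the scale $H^{3/4}$ [11].

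## B Formal setup

A *world* consists of a standard Borel context space, a finite action set, an initial law, and kernels generating $(Y_h,X_{h+1})$ from $(X_h,A_h)$. Losses lie in $[0,1]$. Policies are Markov, and all objects are measurable in their parameters. We write $\mathbb E_0$ and $\mathbb E_\theta$ for expectations under $\pi_0$ and $\pi_\theta$, and $\mu_\theta=\mathbb E_\theta\bar Y$.

**Assumption 1** (Known marginal weights). The law of $(X_h,A_h)$ under $\pi_\theta$ has a known density $w_h$ with respect to its law under $\pi_0$. For a known $W\ge2$, all these densities are at most $W$.

**Assumption 2** (No context shift). Each $X_h$ has the same law under $\pi_0$ and every $\pi_\theta$, and $\pi_\theta\le W\pi_0$.

Assumption 2 implies Assumption 1 with $w_h=\pi_\theta/\pi_0$.

**Reverse-coverage length.** With $s/0=\infty$, define

$$\psi(s)=\frac1H\sum_h\mathbb E_0\min\{1,s/w_h\},\qquad s>0.$$

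The map $t\mapsto t\psi(t/H)$ is continuous and increases strictly from $0$ to $\infty$. Let $T$ be the solution of

$$T\psi(T/H)=1.$$

Then

$$\max\{1,\sqrt{H/V_{\rm rev}}\}\le T\le2\sqrt H.\tag{4}$$

The lower bound follows from $\psi(s)\le\min\{1,sV_{\rm rev}\}$. For the upper bound, $\mathbb E_0w_h=1$ gives $\mathbb P_0(w_h\le2)\ge1/2$, so $\psi(s)\ge s/4$ for $s\le2$.

**Memoryless worlds.** For the optimality results, a context is $X=(Z,R)$, with a feature $Z$ and a nuisance coordinate $R\in[0,1)$. Policies are time-homogeneous, depend only on $Z$, and have $w=\pi_\theta/\pi_0\le W$. In a *memoryless world* $M_0$, contexts are i.i.d., $R$ is uniform and independent of $Z$, and each loss is drawn independently from a fixed law given $(Z,A)$. We require

$$\mathrm{Var}(Y\mid Z=z,A=a)\ge v>0\quad\text{for all }z,a.$$

Thus $M_0$ is a noisy contextual bandit played $H$ times.

Let $\mathfrak M$ contain all worlds on this context space that satisfy Assumption 2. For a fixed target, a statistic $U$ of the log is *valid* if $\mathbb P_M(Q_p(\theta)\le U)\ge1-\delta$ for every $M\in\mathfrak M$. The *optimal margin* at $M_0$ is

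$$\Delta=\inf\big\{\epsilon\ge0:\ \mathbb P_{M_0}(U\le\mu_\theta+\epsilon)\ge\tfrac12\text{ for some valid }U\big\}.$$

Lower bounds on $\Delta$ apply even to certificates designed specifically for $M_0$.

## C Certificate results

### C.1 Transfer and PAC-Bayes control

Write $\mathrm{CVaR}_p(\theta)=\alpha^{-1}\int_p^1Q_u(\theta)\,du$.

**Theorem 2** (Tail transfer). *Under Assumption 1, for every $y\in[0,1]$ and $\lambda\ge0$,*

$$Q_p(\theta)\le\mathrm{CVaR}_p(\theta)\le y+\frac{\mathbb E_0\Gamma_{\theta,y,\lambda}}\alpha+\frac{4\lambda}H+\frac1{\sqrt{\alpha H}}.$$

*Proof.* See Section E.1.

**Corollary 1** (Posterior-uniform certificate). *Under Assumption 1, for any prior $\nu$ independent of the log, with probability at least $1-\delta$ inequality (2) holds for all $\rho\ll\nu$. Its left side may be replaced by $\mathbb E_\rho\mathrm{CVaR}_p(\theta)$.*

*Proof.* See Section E.2.

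**Proposition 1** (Size of the score). *Suppose Assumption 1 holds and $H\ge4$. Fix $\theta,y$ and set*

$$V_h(x)=\mathbb E_0\Big[\sum_{k=h}^Hw_k(Y_k-y)\,\Big|\,X_h=x\Big],\qquad b=W+2\max_h\|V_h\|_\infty.$$

*For $1\le t\le T$ and $\lambda=bH/\sqrt t$, we have $\mathbb E_0\Gamma_{\theta,y,\lambda}\le9b/\sqrt t$.*

*Proof.* See Section E.3.

In a memoryless world, $y=\mu_\theta$ gives $b=W$. More generally, $\mathbb E_0[w_k(Y_k-y)]=\mathbb E_\theta Y_k-y$. Hence $b$ is bounded independently of $H$ if the logged chain mixes uniformly at a geometric rate and $\sum_k|\mathbb E_\theta Y_k-y|$ is bounded. Together with (4), this is the precise meaning of the last claim of Theorem 1.

### C.2 The optimal margin

When $T$ is very small, it is better to multiply weights over short blocks. Partition the rounds into $\lceil H/\ell\rceil$ consecutive blocks $I$ of length at most $\ell\le H$, and put

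$$S=\frac1H\sum_I\Big(\prod_{h\in I}w_h\Big)\Big(\sum_{h\in I}(Y_h-y)\Big)_+,\qquad B=\frac{\ell W^\ell}H.$$

**Proposition 2** (Block certificate). *Under Assumption 2, fix $\theta,y,\ell$ and let $\widehat S$ be the average of $S$ over the log. With probability at least $1-\delta$,*

$$Q_p(\theta)\le y+\frac8{3\alpha}\Big\{\widehat S+\frac{(1+B)\log(1/\delta)}n\Big\}.$$

*In a memoryless world, $\mathbb E_0S\le\ell^{-1/2}$ whenever $y\ge\mu_\theta$.*

*Proof.* See Section E.4.

**Theorem 3** (Upper and lower bounds). *Fix $p\in(1/2,1)$ and $\delta\in(0,1/4]$. At a memoryless world, suppose $\mathbb E_0(1-w)_+\ge d>0$. Define*

$$L=\log(nH),\qquad r(x)=\frac1n+\frac1{\sqrt{\min\{H,x\}}},\qquad\kappa=T\operatorname{ess\,sup}\min\Big\{1,\frac T{Hw}\Big\}.$$

*There are $c,C,H_0>0$, depending only on $p,\delta,W,v,d$, such that for all $n\ge1$ and $H\ge H_0$,*

$$c\,r(T+\kappa L)\le\Delta\le C\,r(T+L).$$

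*Proof.* See Section E.7.

The condition on $d$ separates the two policies in total variation. Since $1\le\kappa\le T$, the bounds always agree within a factor $O(\sqrt L)$. For finitely many features they agree within a constant.

**Corollary 2** (The cliff). *With $p,\delta$ as above, suppose every feature–action pair has logging probability at least $q>0$, and $\eta=\min w\le1/2$. Then (3) holds for $n\ge1$ and $H\ge H_0$, with all constants depending only on $p,\delta,q,v$. In particular, for $0<\epsilon<1$:*

1. *If $\eta H\ge C\epsilon^{-4}$, the least $n$ with $\Delta\le\epsilon$ has order $1/\epsilon$.*
2. *If $\eta H\le c\epsilon^{-4}$, then $\Delta\le\epsilon$ requires $nH\ge\exp(c\epsilon^{-2})$.*

*Proof.* See Section E.8.

For example, take $H\asymp\epsilon^{-6}$. The transition from $\Theta(1/\epsilon)$ to $\exp(\Omega(\epsilon^{-2}))$ episodes then occurs between two constant multiples of $\eta=\epsilon^2$.

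## D Learning rule

Assume finitely many feature–action pairs, all with positive logging probability, and allow every time-homogeneous feature policy as a target. Let $\mu^*=\min_\theta\mu_\theta$ at $M_0$. A learning rule returns $(\widehat\rho,U)$. It is valid if $\mathcal R_p(\widehat\rho)\le U$ with probability at least $1-\delta$ throughout $\mathfrak M$.

Consider the following rule. Set $\eta=H^{-1/5}$ and $\lambda=WH^{4/5}$. Take a uniform prior over the policies $(1-\eta)\pi+\eta\pi_0$, with $\pi$ deterministic, and over the thresholds $y=j/\lceil1/\eta\rceil$ in $[0,1]$. Return the posterior minimizing the right side of (2), together with that value.

**Theorem 4** (Optimal certified excess loss). *Fix $p\in(1/2,1)$ and $\delta\in(0,1/4]$. Suppose some action is strictly suboptimal in mean at some feature of $M_0$. Let $H$ be large and $\sqrt H\le n\le\exp(H^{2/5})$. The least excess $U-\mu^*$ that a valid rule can attain with probability at least $1/2$ at $M_0$ has order*

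$$H^{-1/5},$$

*and the rule above attains it. If $\widehat\rho$ must be supported on deterministic policies, the optimal order is $(\log n)^{-1/2}$. Constants depend only on $M_0,\pi_0,p,\delta,W$.*

*Proof.* See Section E.9.

Drawing a deterministic policy once per episode therefore cannot replace randomizing within the episode.

## E Proofs

### E.1 Proof of Theorem 2

*Proof idea.* The conditional probability of a tail event, given only the current context, has bounded total squared variation in expectation. Its increments involve single transitions, so marginal weights carry them over to the log.

Work under $\pi_\theta$. Let $G=\mathbf 1\{\bar Y>Q_p\}+a\mathbf 1\{\bar Y=Q_p\}$, with $a\in[0,1]$ chosen so that $\mathbb E_\theta G=\alpha$. Then $\mathbb E_\theta[G\bar Y]=\alpha\,\mathrm{CVaR}_p$ and $\mathrm{Var}\,G\le\alpha$. Put

$$O_h=(X_h,A_h,Y_h,X_{h+1}),\qquad e_h=\mathbb E_\theta[G\mid O_h],\qquad g_h=\mathbb E_\theta[G\mid X_h].$$

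Choose each $g_h$ as a Borel function of $X_h$ with values in $[0,1]$.

For $k<h$, the Markov property gives $\mathbb E_\theta[e_h\mid X_h,O_k]=g_h$. So the centered variables $e_h-g_h$ are orthogonal. For $k>h$, it gives $\mathbb E_\theta[e_h\mid X_{h+1},O_k]=g_{h+1}$. So the centered variables $e_h-g_{h+1}$ are orthogonal too.

Let $(u_h)$ be either family. Then $\mathbb E_\theta[Gu_h]=\mathbb E_\theta[e_hu_h]=\mathbb E_\theta u_h^2$, and hence

$$\sum_h\mathbb E_\theta u_h^2=\mathrm{Cov}\Big(G,\sum_hu_h\Big)\le\Big(\alpha\sum_h\mathbb E_\theta u_h^2\Big)^{1/2}.$$

Thus each family has $\sum_h\mathbb E_\theta u_h^2\le\alpha$. It follows that

$$\sum_h\mathbb E_\theta|e_h-g_h|\le\sqrt{\alpha H},\qquad\sum_h\mathbb E_\theta(g_{h+1}-g_h)^2\le4\alpha.$$

Since $|Y_h-y|\le1$,

$$\begin{aligned}\alpha H(\mathrm{CVaR}_p-y)&=\sum_h\mathbb E_\theta[e_h(Y_h-y)]\\&\le\sum_h\mathbb E_\theta\big[g_h(Y_h-y)-\lambda(g_{h+1}-g_h)^2\big]+4\lambda\alpha+\sqrt{\alpha H}.\end{aligned}$$

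The $h$th bracket is a function of $O_h$. Both policies use the same world kernel, so the law of $O_h$ under $\pi_\theta$ has density $w_h$ with respect to its law under $\pi_0$. On each logged episode, $(g_h(X_h))_{h\le H+1}$ is feasible in (1). The last sum is therefore at most $H\,\mathbb E_0\Gamma$. Divide by $\alpha H$. ∎

### E.2 Proof of Corollary 1

*Proof idea.* Apply a multiplicative PAC-Bayes bound to the episode scores.

Let $J\in[0,m]$ be any parameterized episode score. Since $e^{-x}\le1-x/2$ on $[0,1]$,

$$\mathbb E\exp\Big\{\frac nm\Big(\tfrac12\mathbb E_0J-\widehat J\Big)\Big\}\le1.$$

Integrate over $\nu$, then apply Markov's inequality and the Donsker–Varadhan inequality. With probability at least $1-\delta$, all $\rho$ satisfy

$$\mathbb E_\rho\mathbb E_0J\le2\mathbb E_\rho\widehat J+\frac{2m\{\mathrm{KL}(\rho\|\nu)+\log(1/\delta)\}}n.\tag{5}$$

Use $J=\Gamma$ and $m=W$ in Theorem 2. ∎

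### E.3 Proof of Proposition 1

*Proof idea.* Cut the episode into pieces with small partial sums. A selector can then gain much only by changing often, which the penalty prevents.

Let $\Sigma_k=\sum_{h\le k}w_h(Y_h-y)$ and $V_{H+1}=0$. Under $\pi_0$, the process $M_k=\Sigma_k+V_{k+1}(X_{k+1})$ is a martingale with increments bounded by $b$.

Starting at time zero, end a piece whenever $M$ has moved by at least $b\sqrt t$ since that piece began. End the last piece at $H$. Let $N$ be the number of pieces. Orthogonality of increments between stopping times gives $b^2t\,\mathbb E_0(N-1)\le Hb^2$, so $\mathbb E_0N\le1+H/t$.

Within a piece, $\Sigma$ differs from its starting value by at most $b\sqrt t+2b\le u:=3b\sqrt t$. Summation by parts on each piece gives, for every feasible $g$,

$$\sum_hg_hw_h(Y_h-y)\le u\Big(N+\sum_h|g_{h+1}-g_h|\Big).$$

Put $s=t/H$. For $|x|\le1$ and $w\ge0$,

$$|x|\le\min\{1,s/w\}+\frac{wx^2}{4s}.$$

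This is immediate if $w\le s$, and otherwise follows from the arithmetic–geometric mean inequality. As $u/(4s)\le\lambda$, we obtain

$$H\Gamma\le u\Big(N+\sum_h\min\{1,s/w_h\}\Big).$$

Now $t\le T\le H$ and $\psi(s)\le1/t$. The expectation of the right side is at most $3uH/t$. ∎

### E.4 Proof of Proposition 2

*Proof idea.* Block products change the measure exactly. Averaging over blocks permits truncation at a small level.

Write $S=H^{-1}\sum_IS_I$. Let $m_I$ be the conditional expectation of $S_I$ given the logged history through the first context of $I$. It equals the target expectation of $(\sum_{h\in I}(Y_h-y))_+$ given that context. Thus $\bar m=H^{-1}\sum_Im_I\le1$. Assumption 2 and subadditivity of the positive part give

$$\mathbb E_0S\ge\mathbb E_\theta(\bar Y-y)_+\ge\alpha(Q_p-y).$$

The variables $S_I-m_I$ are martingale differences, and $0\le S_I\le\ell W^\ell$. Hence $\mathbb E_0(S-\bar m)^2\le B\,\mathbb E_0S$. Using $(x-B)_+\le x^2/(4B)$, we get

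$$\mathbb E_0(S-1-B)_+\le\mathbb E_0(S-\bar m-B)_+\le\tfrac14\mathbb E_0S.$$

Therefore $\mathbb E_0S\le\frac43\mathbb E_0\min\{S,1+B\}$. Apply (5) to this truncated score with a point prior.

In a memoryless world with $y\ge\mu_\theta$, each block has $\mathbb E_0S_I\le\sqrt\ell/2$. There are at most $2H/\ell$ blocks. ∎

### E.5 Hiding a state in the context

A *hidden model* has the i.i.d. features of $M_0$ and a state $\zeta_h$ in a finite-dimensional torus, initially uniform. A fixed kernel generates $(Y_h,\zeta_{h+1})$ from $(Z_h,A_h,\zeta_h)$. For each fixed $(z,a)$, it must preserve the uniform law of the state. Call the model *quiet* if its logged features, actions and losses, over all $n$ episodes, are within total variation $1/16$ of those of $M_0$.

**Lemma 1.** *Suppose every allowed target has $Q_p\ge x$ in some quiet hidden model, and $\delta\le1/4$. Then every valid certificate or learning rule has $\mathbb P_{M_0}(U<x)<1/2$.*

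*Proof idea.* Store the state in $R$, masked by a random key that is almost never reused.

By a measure-preserving Borel isomorphism, identify $R$ with $(R',R'')$, where $R'\in[0,1)$ and $R''$ lies in the state torus. Divide $[0,1)$ into $16(nH)^2$ equal cells and assign each cell a key in the torus. In every round, draw $R'_h$ afresh and set

$$R''_h=\zeta_h+\text{the key of the cell containing }R'_h.$$

For fixed keys, the context determines $\zeta_h$. We therefore obtain a time-homogeneous Markov world. Under every feature policy, induction shows that $\zeta_h$ is uniform and independent of $(Z_h,A_h)$. So $X_h$ has the same law as in $M_0$, and the world belongs to $\mathfrak M$. Its loss laws are those of the hidden model. Validity gives $\mathbb P(U<x)\le\delta$ for every choice of keys.

Now draw the keys independently and uniformly. The probability that a cell occurs twice in the log is at most $1/16$. Conditional on distinct cells and on the hidden trajectories, the masked coordinates are independent and uniform. The averaged law of the complete log is thus within total variation $1/8$ of its law under $M_0$. Hence $\mathbb P_{M_0}(U<x)\le\delta+1/8<1/2$. ∎

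### E.6 The steering construction

Put $\tau=(p-1/2)/4$ and $c_0=v\,\Phi^{-1}(1/2+\tau)>0$, where $\Phi$ is the standard normal CDF.

**Lemma 2.** *Let $f(z,a)\in[0,\kappa]$ satisfy $\mathbb E_0f=1$. Let $\gamma\in(0,1]$ and $K=96/(\gamma\tau)$. Suppose the integer $\ell$ satisfies*

$$\max\{3K^2\kappa\log(32nH),\ 4/(v\tau)^2\}\le\ell\le H.\tag{6}$$

*There is a single quiet hidden model with the following two properties.*

1. *Every target has $Q_p(\theta)\ge\mu_\theta-\ell^{-1/2}$.*
2. *Every target with $\mathbb E_\theta f\le1-\gamma$ and $\mathrm{Var}_\theta f\le\ell^2/(K^2H)$ has $Q_p(\theta)\ge\mu_\theta+c_0\ell^{-1/2}$.*

*Proof idea.* Losses are read from a circular tape of $\ell$ noise variables. The logger refreshes the tape before any entry is reused. A target in part 2 keeps one tape for the whole episode.

**Construction.** The state consists of a heading $\varphi\in\mathbb R/2\pi\mathbb Z$, a position $\chi\in[0,1)^2\subset\mathbb C$, and a tape $(u_1,\ldots,u_\ell)\in[0,1)^\ell$. Let $F^{-1}_{z,a}$ be the conditional loss quantile function in $M_0$. A round with pair $(z,a)$ has three steps.

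1. Emit $Y=F^{-1}_{z,a}(u_1)$.
2. Add $(3/\ell)e^{i\varphi}$ to $\chi$. If the result is in the square, rotate the tape by one place. Otherwise reduce the position modulo one in each coordinate and redraw the whole tape.
3. Add $\xi=(K/\ell)(f(z,a)-1)$ to the heading.

Given the heading, the move is a torus translation. The tape stays uniform and independent of position and heading. The last step rotates the heading. Thus the uniform state law is preserved for each $(z,a)$.

**The model is quiet.** Under the logger, the variables $\xi_h$ are independent and centered. They satisfy $|\xi_h|\le K\kappa/\ell$ and $\mathrm{Var}\,\xi_h\le K^2\kappa/\ell^2$. By Bernstein's maximal inequality, the probability that the heading changes by more than one radian within a given window of $\ell$ rounds is at most

$$2\exp\{-\ell/(3K^2\kappa)\}\le1/(16nH).$$

With probability at least $15/16$, this happens in no logged window. Any $\ell$ consecutive moves then have displacement at least $3\cos1>\sqrt2$, so they include a refresh. No tape entry is read twice.

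This event depends only on features and actions. Conditional on them and on the vehicle's path, the losses on this event are independent and have the laws prescribed by $M_0$.

**Part 1.** Condition on features, actions and the vehicle's path. Then $\bar Y$ is a sum of independent contributions from distinct tape entries. An entry read $k$ times contributes variance at most $k^2/(4H^2)$, and $k\le2H/\ell$. The conditional variance is therefore at most $1/(2\ell)$.

The conditional mean is an average of $H$ i.i.d. variables in $[0,1]$ with mean $\mu_\theta$. Thus $\mathrm{Var}_\theta\bar Y\le1/\ell$. A median is within one standard deviation of the mean, and $p>1/2$. This proves part 1.

**The vehicle stays in the square.** Take a target as in part 2 and put $\beta=\mathbb E_\theta e^{i\xi}$. Since $\mathbb E_\theta(f-1)^2\le2\kappa$, condition (6) gives

$$|1-\beta|\ge|\mathbb E_\theta\xi|-\tfrac12\mathbb E_\theta\xi^2\ge\frac{K\gamma}\ell-\frac{K^2\kappa}{\ell^2}\ge\frac{K\gamma}{2\ell}.$$

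The process

$$N_k=\sum_{h\le k}(e^{i\varphi_{h+1}}-\beta e^{i\varphi_h})=e^{i\varphi_{k+1}}-e^{i\varphi_1}+(1-\beta)\sum_{h\le k}e^{i\varphi_h}$$

is a martingale with $\mathbb E|N_H|^2\le H\,\mathrm{Var}_\theta\xi\le1$. Doob's inequality gives $\mathbb E\max_k|N_k|\le2$. The largest displacement $D=(3/\ell)\max_k|\sum_{h\le k}e^{i\varphi_h}|$ therefore satisfies

$$\mathbb ED\le\frac3\ell\cdot\frac4{|1-\beta|}\le\frac{24}{K\gamma}=\frac\tau4.$$

The initial position is uniform and independent of $D$. A refresh requires it to be within $D$ of the boundary, which has probability at most $4\mathbb ED\le\tau$.

**A reused tape raises the quantile.** Let $\bar Y^\circ$ be the average loss with refreshing disabled. It equals $\bar Y$ except with probability $\tau$. Grouping rounds by tape entry writes $\bar Y^\circ-\mu_\theta$ as a sum of $\ell$ independent centered terms, each bounded by $2/\ell$.

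To bound its variance below, let $u,u'$ be independent uniforms. Monotonicity gives

$$4\,\mathrm{Cov}(F^{-1}_{z,a}(u),u)=\mathbb E|F^{-1}_{z,a}(u)-F^{-1}_{z,a}(u')|\ge2v.$$

Let $m(u)=\mathbb E_\theta F^{-1}_{Z,A}(u)$. Then $\mathrm{Cov}(m(u),u)\ge v/2$, so $\mathrm{Var}\,m(u)\ge v^2$. If entry $j$ is read $k_j$ times, conditioning on the tape yields

$$\sigma^2:=\mathrm{Var}\,\bar Y^\circ\ge v^2\sum_j(k_j/H)^2\ge v^2/\ell.$$

The Berry–Esseen theorem for independent summands bounds the error of normal approximation by the sum of their third absolute moments divided by $\sigma^3$. Here this is at most $2/(\ell\sigma)\le2/(v\sqrt\ell)\le\tau$. Hence

$$\mathbb P_\theta(\bar Y^\circ\le\mu_\theta+c_0\ell^{-1/2})\le\tfrac12+2\tau.\tag{7}$$

The corresponding probability for $\bar Y$ is at most $1/2+3\tau<p$. ∎

### E.7 Proof of Theorem 3

*Proof idea.* Use the better of the two certificates. For the converse, steer with the truncated inverse weight that defines $T$. A second hidden model accounts for $1/n$.

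**Upper bound.** Apply Corollary 1 with a point prior at $y=\mu_\theta$ and $\lambda=WH/\sqrt T$. Proposition 1 and Markov's inequality give $\Delta\le C(n^{-1}+T^{-1/2})$.

Alternatively, apply Proposition 2 with $y=\mu_\theta$ and

$$\ell=\min\{H,\lceil L/(2\log W)\rceil\}.\tag{8}$$

Then $B/n\le\ell W/\sqrt{nH}\le C\ell^{-1/2}$, so $\Delta\le C(n^{-1}+\ell^{-1/2})$. The smaller of the two bounds is at most $C\,r(T+L)$.

**The horizon term.** With $\ell=H$, the variable $\bar Y^\circ$ has the law of $\bar Y$ in $M_0$. The derivation of (7) needs only $\ell\ge4/(v\tau)^2$. Validity at $M_0$ thus gives

$$\Delta\ge c_0H^{-1/2}.\tag{9}$$

**The reverse-coverage term.** Put $s=T/H$, which is at most $1/2$ for $H\ge16$. Let $\phi=\min\{1,s/w\}$ and $f=T\phi$. Then $\mathbb E_0f=1$ and, after modification on a null set, $f\le\kappa$. Since $w\phi\le s$,

$$\mathbb E_\theta\phi\le s,\qquad\mathrm{Var}_\theta f\le T^2s\,\mathbb E_0\phi=T^2/H.$$

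Set $a=\mathbb E_0\phi-\mathbb E_\theta\phi=\mathbb E_0[(1-w)(\phi-s)]$. The integrand is nonnegative for $w\ge1$ and at least $s(1-w)^2$ for $w<1$. So $a\ge sd^2$, and

$$1/T\le a+s\le2a/d^2.$$

It follows that $\mathbb E_\theta f=1-Ta\le1-d^2/2$.

Take $\gamma=d^2/2$. Let $\ell$ be the least integer that is at least $KT$ and satisfies the first inequality in (6). Then $\ell\le C(T+\kappa L)$. If $\ell\le H$, Lemmas 1 and 2 give $\Delta\ge c_0\ell^{-1/2}$. Otherwise use (9).

**The term $1/n$.** By (9), we may assume $n\le vd\sqrt H/512$. Let a hidden point on $\mathbb R/\mathbb Z$ move in each round by

$$\xi=\frac4{dH}\big(\mathbf 1\{w>1\}-\mathbb P_0(w>1)\big).$$

Set $\omega=1/(32n)$. The loss is $1$ if the point lies in $[0,\omega)$ at the start of the round, and is drawn as in $M_0$ otherwise. Under either policy, $|\xi|\le4/(dH)$ and $\mathrm{Var}\,\xi\le4/(dH)^2$.

Under the logger the steps are centered. By Doob's inequality and the uniform start, an episode visits the arc with probability at most $\omega+8/(d\sqrt H)\le1/(16n)$. The model is quiet.

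Under the target, $\mathbb E_\theta\xi\ge4/H$. By Chebyshev's inequality, the first $H-1$ steps sum to at least $2$ with probability at least $3/4$, once $H\ge H_0$. The point then crosses the whole arc. Its number of visits $N$ is at least $\lfloor\omega dH/4\rfloor\ge\omega dH/8$.

The variable $\bar Y-\mu_\theta-(1-\mu_\theta)N/H$ is an average of martingale differences and has variance at most $1/(4H)$. It exceeds $v\omega d/16$ in absolute value with probability at most $1/4$. Finally, $1-\mu_\theta\ge\mu_\theta(1-\mu_\theta)\ge v$. Thus $\bar Y\ge\mu_\theta+v\omega d/16$ with probability at least $1/2$. Lemma 1 gives $\Delta\ge vd/(512n)$. ∎

### E.8 Proof of Corollary 2

*Proof idea.* With finitely many pairs, the smallest weight determines $\psi$ up to a constant.

We may take $W=1/q$ and $d=q/2$. Also,

$$q\min\{1,s/\eta\}\le\psi(s)\le\min\{1,s/\eta\}.$$

Hence $\kappa\le1/q$ and $T\asymp1+\sqrt{\eta H}$. Theorem 3 gives (3).

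If $\eta H\ge C\epsilon^{-4}$ with $C$ large, the second term of the upper bound is at most $\epsilon/2$. The term $1/n$ then gives part 1. Conversely, $\Delta\le\epsilon$ forces $\sqrt{\eta H}+L\ge c'\epsilon^{-2}$, which gives part 2. ∎

### E.9 Proof of Theorem 4

*Proof idea.* One hidden model penalizes every policy. A policy that often takes a fixed bad action has a large mean. A policy that rarely takes it reuses the tape.

**Upper bounds.** The rule in Section D has a candidate with mean at most $\mu^*+\eta$ and all weights at least $\eta$. By (4), it has $T\ge H^{2/5}$. Round its mean up to the threshold grid, which can only decrease $\Gamma$. Proposition 1 with $t=H^{2/5}$ and Markov's inequality show that its certificate is at most

$$\mu^*+O\big(H^{-1/5}+(\log H)/n\big)=\mu^*+O(H^{-1/5})$$

with probability at least $1/2$. The minimizing posterior does at least as well.

For deterministic policies, use Proposition 2 with (8), so that $\ell\asymp\log n$. Take a union bound over these policies and a threshold grid with $O(\sqrt\ell)$ points and mesh at most $\ell^{-1/2}$. The added logarithmic factor multiplies $(1+B)/n=O(\ell/\sqrt n)$. The smallest certificate thus has excess $O((\log n)^{-1/2})$ with probability at least $1/2$.

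**Lower bounds.** Choose a suboptimal pair $(z^*,a^*)$, with logging probability $q_*$ and conditional mean gap $g_*>0$. Put

$$f=\mathbf 1\{(z,a)=(z^*,a^*)\}/q_*,\qquad\omega_\theta=w_\theta(z^*,a^*).$$

Every policy satisfies

$$\mathbb E_\theta f=\omega_\theta,\qquad\mathrm{Var}_\theta f\le\omega_\theta/q_*,\qquad\mu_\theta\ge\mu^*+q_*g_*\omega_\theta.$$

Use Lemma 2 with $\gamma=1/2$, $\kappa=1/q_*$ and $\ell=\lceil CH^{2/5}\rceil$. Set $\omega_0=2/(q_*g_*\sqrt\ell)$. For large $C$ and then large $H$, condition (6) holds, $\omega_0\le1/2$, and $\omega_0/q_*\le\ell^2/(K^2H)$.

If $\omega_\theta\ge\omega_0$, part 1 of Lemma 2 gives $Q_p(\theta)\ge\mu^*+\ell^{-1/2}$. If $\omega_\theta<\omega_0$, part 2 gives $Q_p(\theta)\ge\mu^*+c_0\ell^{-1/2}$. Both statements hold in the same hidden model, so Lemma 1 gives the lower bound $cH^{-1/5}$ for every learning rule.

A deterministic policy has $\omega_\theta=0$ or $\omega_\theta\ge1$. In the first case $\mathrm{Var}_\theta f=0$, so part 2 applies for every $\ell$ allowed by (6). In the second, part 1 gives a constant excess once $\ell$ is large. Taking $\ell=\lceil C\log(nH)\rceil\asymp\log n$ completes the proof. ∎
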